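# When do the resolvents of a maximal monotone mapping form a semigroup?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the maximal monotone mappings $M$ on a real Hilbert space whose resolvents $J_t=(I+tM)^{-1}$, $t>0$, are closed under composition. The composition law is necessarily $J_tJ_s=J_{s+t+cst}$ for a constant $c\ge0$, and it holds exactly when $My\subset(1+ct)M(J_ty)$ for all $y$ and $t$. The semigroup law, $c=0$, is rigid: if it holds for one pair $(s,t)$, then it holds for all pairs, and $M$ is the subdifferential of a convex function. Examples show that both conclusions fail for $c>0$. Among subdifferentials (assumed to have a zero when $c=0$), we describe all solutions explicitly in terms of two closed convex sets.

**MSC:** 47H05; 47H09; 47H20

**Keywords:** maximal monotone mapping; resolvent; nonexpansive semigroup; proximal mapping; cyclic monotonicity

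## 1 Introduction

Throughout, $H$ is a real Hilbert space. A *nonexpansive semigroup* on a closed convex set $D\subset H$ is a family $\{T(s):s\ge0\}$ of nonexpansive self-mappings of $D$, with continuous orbits, such that $T(0)=I$ and $T(s+t)=T(t)T(s)$. A maximal monotone mapping $M:H\to2^H$ gives rise to two families of nonexpansive mappings. One is the semigroup solving $y'\in-My$. The other consists of the resolvents

$$J_t=J_t^M:=(I+tM)^{-1},\qquad t>0.$$

In 2015, Wen and Chen [1] combined resolvents and semigroups in the scheme

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)\frac1{s_n}\int_0^{s_n}T(s)J_\lambda^{B_1}\bigl[x_n+\epsilon A^*(J_\lambda^{B_2}-I)Ax_n\bigr]\,ds,$$

which seeks a solution of a split variational inclusion that is fixed by a nonexpansive semigroup. Their Example 4.1 takes $B_1x=2x$ and $T(s)x=x/(1+2s)$ on $\mathbb R$. Thus $T(s)$ is the resolvent $J_s^{B_1}$. This family does not satisfy the semigroup law

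$$J_tJ_s=J_{s+t},\tag{1.1}$$

since $T(1)^2=I/9$ and $T(2)=I/5$. It is nevertheless closed under composition, because it satisfies

$$J_tJ_s=J_{s+t+cst}\tag{1.2}$$

with $c=2$. This raises a question. *For which maximal monotone mappings do the resolvents form a semigroup, either in the sense of (1.1) or merely under composition?*

Sufficient conditions for (1.1) are known for subdifferentials. In 2004, Steidl *et al.* [2] showed that discrete one-dimensional total variation regularization coincides with the total variation flow. In 2013, Yu [3] proved that $\operatorname{prox}_{f+g}=\operatorname{prox}_f\circ\operatorname{prox}_g$ whenever

$$\partial g(y)\subset\partial g(\operatorname{prox}_fy),\qquad\forall y\in H.\tag{1.3}$$

In 2016, Burger *et al.* [4] identified the resolvents with the flow for a class of polyhedral seminorms. The closest result known to us is due to Bungert, Burger, Chambolle and Novaga [5, Proposition 3.2 and Theorem 4.5].

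**Theorem BBCN** *Let $\varphi$ be convex, lower semicontinuous and absolutely one-homogeneous on $H$. Let $y(t)$ be its gradient flow from $x$, and let $p(t)$ be the element of least norm in $\partial\varphi(y(t))$. If $\langle p(t),p(t)-v\rangle\ge0$ for all $v\in\partial\varphi(0)$ and $t>0$, then $y(t)=J_t^{\partial\varphi}x$ for all $t>0$.*

We answer the question for arbitrary maximal monotone mappings, with no assumption of homogeneity, finite dimension or existence of a potential. Theorem 3.1 characterizes a single relation $J_tJ_s=J_r$. Theorem 3.2 gives a pointwise criterion for (1.1), shows that one instance of (1.1) implies all the others, and proves that $M$ must then be a subdifferential. Theorem 3.3 shows that (1.2) is the only possible composition law. Theorem 3.4 lists all convex functions whose resolvents obey (1.2), assuming a minimizer when $c=0$. The examples in Section 4 show that the rigidity in Theorem 3.2 is special to $c=0$.

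## 2 Preliminaries

For a nonempty closed convex set $C$, we write $P_C$, $N_C$, $\iota_C$ and $\sigma_C$ for its metric projection, normal cone, indicator function and support function. Let $\Gamma_0(H)$ be the class of proper lower semicontinuous convex functions.

The mapping $M$ is always maximal monotone. We put $D=\overline{\operatorname{dom}M}$ and denote by $M^0z$ the element of least norm in $Mz$. Call $M$ *trivial* if $M^0$ vanishes on $\operatorname{dom}M$. In that case $\operatorname{dom}M=M^{-1}0=D$ and $M\subset N_D$. Hence $M=N_D$ and $J_t=P_D$ for all $t$.

The first four lemmas are standard.

**Lemma 2.1** [6, 7] *The graph of $M$ is closed, and the sets $Mz$, $M^{-1}0$, $D$ and $\overline{\operatorname{ran}M}$ are closed and convex. Moreover:*

(i) *$J_t$ and $I-J_t$ are monotone and nonexpansive, and $t\mapsto J_tx$ is locally Lipschitz on $(0,\infty)$.*

(ii) *$J_tx\to P_Dx$ as $t\downarrow0$. If $M^{-1}0\ne\emptyset$, then $J_tx\to P_{M^{-1}0}x$ as $t\to\infty$.*

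(iii) *If $z\in\operatorname{dom}M$, then $(z-J_tz)/t\to M^0z$ as $t\downarrow0$.*

(iv) *$(x-J_tx)/t=J_{1/t}^{M^{-1}}(x/t)$.*

**Lemma 2.2** [6] *The formula $T(\tau)x=\lim_{k\to\infty}J_{\tau/k}^kx$ defines a nonexpansive semigroup on $D$. For $x\in\operatorname{dom}M$, the orbit $y(\tau)=T(\tau)x$ is the unique locally absolutely continuous solution of $y'\in-My$, $y(0)=x$. It is Lipschitz and satisfies $y'=-M^0y$ almost everywhere.*

**Lemma 2.3** [8] *We have $M=\partial\varphi$ for some $\varphi\in\Gamma_0(H)$ if and only if $\sum_i\langle v_i,y_i-y_{i+1}\rangle\ge0$ for every finite cyclically indexed family with $v_i\in My_i$. The function $\varphi$ is unique up to an additive constant.*

**Lemma 2.4** [7, 9] *Let $M=\partial\varphi$ with $\varphi\in\Gamma_0(H)$, and put $w=(x-J_tx)/t$. The Moreau envelope $\varphi_t(x)=\varphi(J_tx)+\frac t2\|w\|^2$ is of class $C^1$ on $(0,\infty)\times H$, with*

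$$\nabla\varphi_t(x)=w,\qquad\partial_t\varphi_t(x)=-\tfrac12\|w\|^2,\qquad\lim_{t\downarrow0}\varphi_t(x)=\varphi(x).$$

*In particular, the gradient of $\frac12\|x-P_Cx\|^2$ is $x-P_Cx$.*

The next lemma is a form of the usual chain rule; compare [6].

**Lemma 2.5** *Let $(z(t),w(t))$ be a locally Lipschitz curve in the graph of $M$. For almost every $t$,*

$$\langle z',w'\rangle\ge0\qquad\text{and}\qquad\langle z',f\rangle=\langle z',w\rangle\quad\forall f\in Mz(t).$$

*If $M=\partial\varphi$, then $\varphi\circ z$ is locally Lipschitz and $(\varphi\circ z)'=\langle z',w\rangle$ almost everywhere.*

*Proof* The inequality follows from monotonicity. For the equality, divide $\langle w(t+h)-f,z(t+h)-z(t)\rangle\ge0$ by $h$ and let $h\to0$ from both sides. Finally, $\varphi(z(t+h))-\varphi(z(t))$ lies between the inner products of $z(t+h)-z(t)$ with $w(t)$ and with $w(t+h)$. □

For a nonempty closed convex set $K$, the set $\partial\sigma_K(n)$ is the face of $K$ on which $\langle n,\cdot\rangle$ is maximal. The resolvents of $\partial\sigma_K$ are

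$$S_tn=n-tP_K(n/t),\qquad\text{and}\qquad S_{\rho t}(\rho n)=\rho S_tn\quad(\rho>0).\tag{2.1}$$

A pair $(C,K)$ of nonempty closed convex sets with $0\in K$ will be called *admissible* if the following conditions hold.

- **(A1)** The point $p$ of least norm in each nonempty face $\partial\sigma_K(n)$, $n\in H$, satisfies $\langle p,p-v\rangle\ge0$ for all $v\in K$.
- **(A2)** Both $P_K$ and $I-P_K$ map each cone $N_C(a)$, $a\in C$, into itself.

## 3 Main results

**Theorem 3.1** *Let $M$ be a nontrivial maximal monotone mapping, let $r,s,t>0$, and put $\kappa=(r-t)/s$. Then $J_tJ_s=J_r$ if and only if $\kappa\ge1$ and*

$$My\subset\kappa M(J_ty),\qquad\forall y\in H.\tag{3.1}$$

*In that case $J_tJ_{s'}=J_{t+\kappa s'}$ for every $s'>0$.*

*Proof* Assume (3.1) with $\kappa\ge1$. Given $x$, put $y=J_{s'}x$ and $z=J_ty$. Then $x-y\in s'My\subset\kappa s'Mz$ and $y-z\in tMz$. Since $Mz$ is convex, $x-z\in(t+\kappa s')Mz$. Hence $z=J_{t+\kappa s'}x$.

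Conversely, assume $J_tJ_s=J_r$. For $u\in Mz$, put $x=z+ru$ and define the Lipschitz mappings

$$V=V(z,u)=\frac{x-J_sx}s,\qquad W=W(z,u)=\frac{J_sx-z}t.$$

Since $J_tJ_sx=J_rx=z$, we have

$$ru=sV+tW,\qquad W\in Mz,\qquad V\in M(z+tW).\tag{3.2}$$

Monotonicity gives $\langle V-W,W\rangle\ge0$, so

$$r\langle u,W\rangle\ge(s+t)\|W\|^2.\tag{3.3}$$

If $u=M^0z\ne0$, then $\|W\|\ge\|u\|$, and (3.3) yields $r\ge s+t$. Thus $\kappa\ge1$.

If $v\in My$ and $z=J_ty$, then $J_r(y+sv)=z$. Hence $v=V(z,u)$ for $u=(y+sv-z)/r\in Mz$. It therefore suffices to fix $z\in\operatorname{dom}M$, put $F=Mz$, and prove that $V(z,F)\subset\kappa F$. We abbreviate $V(z,u)$ and $W(z,u)$ to $V(u)$ and $W(u)$.

First, we claim that

$$N_F(u)\subset N_F(W(u)),\qquad\forall u\in F.\tag{3.4}$$

Let $n\in N_F(u)$ and $z_\tau=J_\tau(z+\tau(u+n))$. This is the resolvent at $z$ of $M-u-n$, whose element of least norm at $z$ is $P_F(u+n)-u-n=-n$. By Lemma 2.1(iii), $n_\tau:=(z_\tau-z)/\tau\to n$ as $\tau\downarrow0$. Also $u_\tau:=u+n-n_\tau$ belongs to $Mz_\tau$ and tends to $u$. By (3.2), $W(z_\tau,u_\tau)\in Mz_\tau$, and so

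$$\langle W(z_\tau,u_\tau)-f,n_\tau\rangle\ge0,\qquad\forall f\in F.$$

Passing to the limit proves (3.4). In particular $\langle W(u),n\rangle=\langle u,n\rangle$, and (3.2) gives

$$\langle V(u),n\rangle=\kappa\langle u,n\rangle,\qquad\forall n\in N_F(u).\tag{3.5}$$

Next, fix $u_0\in F$ and put

$$f=P_F\bigl(V(u_0)/\kappa\bigr),\qquad e=V(u_0)/\kappa-f\in N_F(f).$$

We must show that $e=0$. Let $u(\tau)$ be the orbit from $u_0$ given by Lemma 2.2 for the mapping $N_F-e$. It is bounded, because $f$ is a zero of this mapping. For almost every $\tau$,

$$n(\tau):=e-u'(\tau)\in N_F(u(\tau)).$$

The Lipschitz curves $u$ and $W\circ u$ lie in $F$. By (3.4), both maximize $\langle n(\tau),\cdot\rangle$ over $F$ at time $\tau$. Their derivatives are therefore orthogonal to $n(\tau)$ almost everywhere, and by (3.2) so is $(V\circ u)'$. Since $V$ is monotone, we obtain

$$\frac d{d\tau}\langle V(u),e\rangle=\langle(V\circ u)',u'\rangle\ge0,\qquad\frac d{d\tau}\langle u,e\rangle=\|u'\|^2.$$

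The second identity shows that $\int_0^\infty\|u'\|^2\,d\tau<\infty$. We can thus choose $\tau_k$ with $n(\tau_k)\in N_F(u(\tau_k))$ and $n(\tau_k)\to e$. By (3.5) and boundedness,

$$\langle V(u_0),e\rangle\le\langle V(u(\tau_k)),e\rangle=\kappa\langle u(\tau_k),e\rangle+o(1)\le\kappa\langle f,e\rangle+o(1).$$

Hence $\kappa\|e\|^2\le0$, as required. □

**Theorem 3.2** *For a maximal monotone mapping $M$, the following are equivalent:*

(i) *$J_tJ_s=J_{s+t}$ for one pair $s,t>0$;*

(ii) *$J_tJ_s=J_{s+t}$ for all $s,t>0$;*

(iii) *$\langle M^0z,M^0z-v\rangle\ge0$ for all $z\in\operatorname{dom}M$ and $v\in\operatorname{ran}M$;*

(iv) *$J_t=T(t)P_D$ for all $t>0$, where $T$ is the semigroup of Lemma 2.2.*

*These conditions imply that $M=\partial\varphi$ for some $\varphi\in\Gamma_0(H)$. With $J_0=I$, the resolvents form a nonexpansive semigroup on $H$ if and only if these conditions hold and $D=H$.*

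*Proof* If $M$ is trivial, then (i)–(iv) hold and $M=\partial\iota_D$. Assume that $M$ is nontrivial.

(i)⇒(iii). Apply (3.2) and (3.3) with $r=s+t$ and $u=p:=M^0z$. They give $\|W\|\le\|p\|$, so $W=p$ and then $V=p$. Thus $p\in M(z+tp)$. Every $f\in M(z+tp)$ satisfies $\langle f-p,p\rangle\ge0$, so $p=M^0(z+tp)$. By induction, $p\in M(z+ktp)$ for all $k\in\mathbb N$. For $v\in My$ it follows that

$$\langle p-v,z+ktp-y\rangle\ge0.$$

Divide by $k$ and let $k\to\infty$.

(iii)⇒(iv). If $p=M^0z$ and $w\in Mz$, then $\langle p,w\rangle\ge\|p\|^2$ by minimality. Together with (iii), this gives

$$\langle p,w\rangle=\|p\|^2=\max_{v\in\operatorname{ran}M}\langle p,v\rangle.\tag{3.6}$$

Fix $x$, and put $z(t)=J_tx$ and $w(t)=(x-z(t))/t$. At a point $t$ where Lemma 2.5 applies, let $p=M^0z(t)$ and $d=-z'=w+tw'$. By (3.6), the function $\langle p,w(\cdot)\rangle$ is maximal at $t$. Hence $\langle p,w'\rangle=0$ and $\langle d,p\rangle=\|p\|^2$. Lemma 2.5 also gives

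$$\|d\|^2=\langle d,w\rangle+t\langle d,w'\rangle\le\langle d,w\rangle=\langle d,p\rangle.$$

Consequently $\|d-p\|^2\le0$, so $z'=-M^0z$ almost everywhere. By Lemma 2.2, $z(t)=T(t-\varepsilon)z(\varepsilon)$ for $0<\varepsilon<t$. Letting $\varepsilon\downarrow0$ proves (iv).

The implications (iv)⇒(ii)⇒(i) are immediate. The last assertion of the theorem follows from Lemma 2.1(ii).

It remains to prove that $M$ is a subdifferential. Take $v_i\in My_i$ for $i\in\mathbb Z/m\mathbb Z$, and put

$$z_i=J_ty_i,\qquad w_i=\frac{y_i-z_i}t,\qquad\Sigma(t)=\sum_i\langle v_i,z_i-z_{i+1}\rangle.$$

Theorem 3.1 with $\kappa=1$ shows that $v_i\in Mz_i$ for every $t>0$. By (3.6),

$$\Sigma'(t)=-\sum_i\langle v_i-v_{i-1},M^0z_i\rangle\le0\quad\text{almost everywhere}.$$

On the other hand, with $\Delta=\max_{i,j}\|y_i-y_j\|$, monotonicity and Lemma 2.1(i) give

$$\Sigma(t)\ge\sum_i\langle w_{i+1},z_i-z_{i+1}\rangle=\sum_i\langle w_{i+1}-w_1,z_i-z_{i+1}\rangle\ge-\frac{m\Delta^2}t.$$

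Letting $t\to\infty$, we conclude that $\sum_i\langle v_i,y_i-y_{i+1}\rangle=\Sigma(0+)\ge0$. Now apply Lemma 2.3. □

**Theorem 3.3** *The resolvents $\{J_t:t>0\}$ of a maximal monotone mapping $M$ are closed under composition if and only if there is $c\ge0$ such that (1.2) holds for all $s,t>0$. For a given $c\ge0$, this law is equivalent to*

$$My\subset(1+ct)M(J_ty),\qquad\forall y\in H,\ t>0.\tag{3.7}$$

*If it holds with $c>0$, then $M$ has a zero and $J_t=T\bigl(c^{-1}\log(1+ct)\bigr)P_D$.*

*Proof* A trivial mapping satisfies all the assertions for every $c$, so assume that $M$ is nontrivial. The equivalence of (1.2) and (3.7) is Theorem 3.1, and (1.2) clearly implies closure under composition.

Observe that $t\mapsto J_t$ is injective. Indeed, choose $p=M^0z\ne0$. If $J_a=J_b$ with $a<b$, then $z=J_b(z+ap)$. Hence $(a/b)p\in Mz$, contrary to the minimality of $p$.

Suppose that the resolvents are closed under composition. By Theorem 3.1, for each $t$ there is $\kappa(t)\ge1$ such that $J_tJ_s=J_{t+\kappa(t)s}$ for all $s$. Comparing $(J_tJ_s)J_1$ with $J_t(J_sJ_1)$, we obtain the Gołąb–Schinzel equation [10]

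$$\kappa\bigl(t+\kappa(t)s\bigr)=\kappa(t)\kappa(s),\qquad s,t>0.\tag{3.8}$$

If $\kappa(t)=1$ for some $t$, then Theorem 3.2 gives (1.2) with $c=0$. Otherwise $\kappa>1$ everywhere, and (3.8) shows that $\kappa$ is strictly increasing. The right side of (3.8) is symmetric, so $t+\kappa(t)s=s+\kappa(s)t$. Thus $(\kappa(t)-1)/t$ is a positive constant $c$, and (1.2) follows.

Finally, let (1.2) hold with $c>0$. Letting $s\downarrow0$ gives $J_t=J_tP_D$, and induction gives $J_t^k=J_{((1+ct)^k-1)/c}$. Hence $T(\tau)=J_{(e^{c\tau}-1)/c}$ on $D$. For $y\in\operatorname{dom}M$, (3.7) now yields

$$\|M^0T(\tau)y\|\le e^{-c\tau}\|M^0y\|.$$

The orbit therefore has finite length. Its limit is a zero of $M$, because the graph is closed. □

**Theorem 3.4** *Let $c\ge0$ and $M=\partial\varphi$ with $\varphi\in\Gamma_0(H)$. If $c=0$, assume that $\varphi$ has a minimizer. Then (1.2) holds for all $s,t>0$ if and only if there is an admissible pair $(C,K)$ such that, up to an additive constant,*

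$$\varphi(x)=\sigma_K(x-P_Cx)+\frac c2\|x-P_Cx\|^2.\tag{3.9}$$

*For every admissible pair, (3.9) defines a function in $\Gamma_0(H)$, and the resolvents of its subdifferential are*

$$J_tx=P_Cx+\frac{S_t(x-P_Cx)}{1+ct}.\tag{3.10}$$

*Proof* Write $P=P_C$. By Theorem 3.2 applied to $\partial\sigma_K$, condition (A1) is equivalent to $S_tS_s=S_{s+t}$ for all $s,t>0$.

*Sufficiency.* Let $(C,K)$ be admissible, and let $\psi\in\Gamma_0(H)$ be the conjugate of $h=\sigma_C+\iota_K$. Fix $x$ and $t$, and put $a=Px$, $n=x-a$ and $u=P_K(n/t)$. By (A2),

$$u\in N_C(a),\qquad S_tn\in N_K(u)\cap N_C(a).$$

For every $\rho\ge0$, it follows that $a+\rho S_tn\in\partial\sigma_C(u)+N_K(u)\subset\partial h(u)$. Hence

$$u\in\partial\psi(a+\rho S_tn),\qquad P(a+\rho S_tn)=a.\tag{3.11}$$

Taking $\rho=1$ gives $J_t^{\partial\psi}x=a+S_tn$. Fenchel's equality gives $\psi(a+S_tn)=\langle u,S_tn\rangle=\sigma_K(S_tn)$. The Moreau envelopes therefore satisfy $\psi_t(x)=(\sigma_K)_t(n)$, and letting $t\downarrow0$ yields $\psi(x)=\sigma_K(x-Px)$.

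Thus (3.9) defines a function in $\Gamma_0(H)$, with subdifferential $\partial\psi+c(I-P)$. The point $z=a+S_tn/(1+ct)$ satisfies $z+t(u+c(z-a))=x$, so (3.11) proves (3.10). By (2.1) and (3.11),

$$J_sJ_tx=a+\frac{S_{(1+ct)s}S_tn}{(1+cs)(1+ct)}=J_{s+t+cst}x.$$

*Necessity.* Assume (1.2). The set $C=M^{-1}0$ is nonempty, by hypothesis or by Theorem 3.3. Normalize $\min\varphi=0$. Letting $t\to\infty$ in (1.2) gives $PJ_s=P$.

First, we prove that

$$\varphi(y)=\langle v,y-Py\rangle-\frac c2\|y-Py\|^2,\qquad\forall v\in My.\tag{3.12}$$

Put $z(t)=J_ty$. By (3.7), both $v/(1+ct)$ and $(y-z)/t$ belong to $Mz$. Apply Lemma 2.5 to these two elements, and combine the results with weights $1+ct$ and $-ct$. This gives

$$(\varphi\circ z)'=\langle v+c(z-y),z'\rangle\quad\text{almost everywhere}.$$

As $t\downarrow0$, we have $z\to y$ and $\varphi(z)\to\varphi(y)$, since $\varphi(y)+\langle v,z-y\rangle\le\varphi(z)\le\varphi(y)$. Integration therefore yields

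$$\varphi(z)=\varphi(y)+\langle v,z-y\rangle+\frac c2\|z-y\|^2.$$

As $t\to\infty$, we have $z\to Py$ and $0\le\varphi(z)\le\langle(y-z)/t,z-Py\rangle\to0$. This proves (3.12).

Next, we show that $\psi(x):=\varphi(x)-\frac c2\|x-Px\|^2$ is convex. Define

$$G(t,x)=(1+ct)\varphi_t(x)-\frac c2\|x-Px\|^2.$$

Put $z=J_tx$ and $w=(x-z)/t$. By Lemma 2.4, (3.12) and $Pz=Px$,

$$\nabla G=w-c(z-Pz),\qquad\partial_tG=c\varphi(z)-\tfrac12\|w\|^2=-\tfrac12\|\nabla G\|^2.$$

We use the classical Hopf–Lax argument for this Hamilton–Jacobi equation. Along any $C^1$ curve $\xi$,

$$\frac d{d\tau}G(\tau,\xi(\tau))=\tfrac12\|\xi'\|^2-\tfrac12\|\xi'-\nabla G\|^2.\tag{3.13}$$

Taking a line segment gives

$$G(t+s,x')\le G(t,x)+\frac{\|x'-x\|^2}{2s},\qquad\forall x,x'\in H.\tag{3.14}$$

Fix $t>0$ and $x_0$. For $\tau\ge t$, the field $\nabla G(\tau,x)$ is continuous and uniformly Lipschitz in $x$. Hence $\xi'=\nabla G(\tau,\xi)$, $\xi(t)=x_0$, has a solution on $[t,\infty)$. By (3.13) and (3.14),

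$$\int_t^{t+s}\|\xi'\|^2\,d\tau\le\frac1s\Bigl\|\int_t^{t+s}\xi'\,d\tau\Bigr\|^2,\qquad\forall s>0.$$

So equality holds in the Cauchy–Schwarz inequality, and $\xi'$ is a constant $u_0$. Therefore $G(t+s,x_0+su_0)=G(t,x_0)+\frac s2\|u_0\|^2$. Substituting in (3.14), we get

$$G(t,x)\ge G(t,x_0)+\langle u_0,x-x_0\rangle-\frac{\|x-x_0\|^2}{2s}.$$

Letting $s\to\infty$ shows that $G(t,\cdot)$ is convex. Its pointwise limit as $t\downarrow0$ is $\psi$, which is proper and lower semicontinuous by definition. Hence $\psi\in\Gamma_0(H)$.

Now put $L=\partial\psi$ and $R_t=J_t^L$, so that $M=L+c(I-P)$. For $\rho\ge0$, let $E_\rho=P+\rho(I-P)$. These mappings satisfy $PE_\rho=P$ and $E_\rho E_{\rho'}=E_{\rho\rho'}$, so they are bijective for $\rho>0$.

If $u\in Ly$, then (3.12) reads $\psi(y)=\langle u,y-Py\rangle$. Since $\psi(Py)=0$, the affine minorant $\psi(y)+\langle u,\cdot-y\rangle$ agrees with $\psi$ on the segment $[Py,y]$. Also $La=Ma\subset N_C(a)$ for $a\in C$, by monotonicity. Consequently,

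$$Ly\subset L(E_\rho y)\quad(0\le\rho\le1),\qquad Ly\subset N_C(Py).\tag{3.15}$$

Write any $x$ as $y+tu$, where $y=R_tx$ and $u\in Ly$. By (3.15), $Px=Py$, and so $E_\rho x=E_\rho y+\rho tu$. Moreover, $z=E_{1/(1+ct)}y$ satisfies $z+t(u+c(z-Pz))=x$. Using (3.15) again, we conclude that

$$PR_t=P,\qquad R_{\rho t}E_\rho=E_\rho R_t\quad(0<\rho\le1),\qquad J_t=E_{1/(1+ct)}R_t.\tag{3.16}$$

With $\rho=1/((1+cs)(1+ct))$, the law (1.2) becomes $E_\rho R_{(1+cs)t}R_s=E_\rho R_{s+t+cst}$. Since $E_\rho$ is injective, the family $R_t$ satisfies (1.1).

Finally, let $K=\overline{\operatorname{ran}L}$, a closed convex set containing $0$. By Lemma 2.1, for all $a,n\in H$,

$$\frac{R_{\lambda t}(a+\lambda n)-a}\lambda=n-tJ^{L^{-1}}_{1/(\lambda t)}\Bigl(\frac nt+\frac a{\lambda t}\Bigr)\longrightarrow S_tn\qquad(\lambda\to\infty).\tag{3.17}$$

For fixed $a$ and $\lambda$, the mappings of $n$ on the left are nonexpansive and satisfy the semigroup law in $t$. Their limits $S_t$ do so too, which proves (A1).

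If $a\in C$, $n\in N_C(a)$ and $\lambda\ge1$, then (3.16) shows that the left side of (3.17) equals $R_t(a+n)-a$. Hence

$$R_t(a+n)=a+S_tn.$$

For $t=1$, the identity $PR_1=P$ gives $n-P_Kn\in N_C(a)$, while (3.15) gives $P_Kn\in L(a+S_1n)\subset N_C(a)$. This proves (A2). By (3.16), the resolvents of $M$ are given by (3.10). The sufficiency part and Lemma 2.3 now give (3.9). □

**Remark 3.1** Theorems 3.2 and 3.4 together describe all maximal monotone mappings that have a zero and satisfy (1.1). They are the subdifferentials of $\sigma_K(x-P_Cx)$ with $(C,K)$ admissible.

In finite dimensions, a zero can always be arranged by subtracting a constant. Choose $v\in Mz$ in the relative interior of $\overline{\operatorname{ran}M}$, and put $b=M^0z$. By (3.6), $\langle b,\cdot\rangle$ equals $\|b\|^2$ on $\operatorname{ran}M$. Hence $(M-b)^0=M^0-b$, and $M-b$ has a zero and satisfies Theorem 3.2(iii). In infinite dimensions, mappings without zeros are characterized by Theorem 3.2, but we claim no explicit formula for them.

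**Remark 3.2** If $M$ is single-valued on its domain, then (3.7) reads $My=(1+ct)(y-J_ty)/t$. Letting $t\to\infty$ shows that $M=c(I-P_C)$, with $C=M^{-1}0$, when $c>0$. When $c=0$, the mapping is $1/t$-Lipschitz for every $t$, and hence constant. So the resolvents of a nonconstant single-valued mapping never satisfy (1.1). For the example of [1], the time change in Theorem 3.3 gives the semigroup $e^{-2\tau}I$.

**Remark 3.3** The sufficiency part of Theorem 3.1 is Yu's argument [3]. His condition (1.3) is not necessary for general pairs of functions, as $f=\iota_{\{0\}}$ and $g=\frac12\|\cdot\|^2$ show. Theorem 3.1 proves that it is necessary for two positive multiples of one function.

Condition (iii) of Theorem 3.2 extends the eigenvector condition of [5]. The latter is imposed along one orbit, whereas our equivalences concern all initial points. Condition (A1) implies that each exposed face contains the point of least norm in its affine hull. For polyhedra, this property appears in [4, 5] and, in connection with regularized linear programs, in [11].

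## 4 Examples and numerical results

We give a family of solutions and two counterexamples, and then tabulate some exact values.

**Example 4.1** If $K$ is a closed ball centered at the origin, then $(C,K)$ is admissible for every nonempty closed convex set $C$.

For a polyhedral example, let $K=[-1,1]^d$ and let $C$ be the probability simplex in $\mathbb R^d$. The points of least norm in the faces of $K$ are the vectors in $\{-1,0,1\}^d$, so (A1) holds. The cone $N_C(a)$ consists of the vectors $n$ with $n_i=\max_jn_j$ whenever $a_i>0$. Both $P_K$ and $I-P_K$ apply one nondecreasing function to every coordinate, so (A2) holds. Hence the resolvents associated with the nonhomogeneous function $\|x-P_Cx\|_1$ form a nonexpansive semigroup.

**Example 4.2** (The law (1.2) without a potential) On $\mathbb R^2$, put $b(v)=2+v_1/\|v\|$ for $v\ne0$, and define

$$Q(v)=\bigl(v_1,\ \operatorname{sgn}(v_2)(|v_2|-b(v))_+\bigr),\qquad Q(0)=0.$$

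Since $b\ge1$, the mapping $Q$ is locally Lipschitz. Where $|v_2|<b(v)$, its Jacobian is $\operatorname{diag}(1,0)$. Where $|v_2|>b(v)$, its Jacobian is $I\mp e_2\nabla b^{\mathsf T}$, and $\|\nabla b\|\le1/\|v\|\le1$. The remaining set is null. Thus $Q$ is continuous and monotone, and $M=Q^{-1}$ is maximal monotone. The Jacobian is not symmetric where $|v_2|>b(v)$, so $M$ is not a subdifferential.

Let $y=Q(v)$ with $v\ne0$, and assume by symmetry that $v_2\ge0$. Put $z=Q(v/(1+t))$ and $w=(y-z)/t$. If $v_2\ge(1+t)b(v)$, then $w=v/(1+t)$. Otherwise $z_2=0$, $w_1=v_1/(1+t)$ and $0\le w_2\le v_2/(1+t)$. The second component of $Q(w_1,\cdot)$ is nondecreasing and vanishes at both ends of this interval. In either case $Q(w)=z$, that is,

$$J_tQ(v)=Q\bigl(v/(1+t)\bigr).$$

This also holds for $v=0$, and it gives (3.7) with $c=1$. Scaling $M$ gives an example for every $c>0$.

**Example 4.3** (One relation is not enough when $c>0$) On $\mathbb R$, let $My=\{0\}$ for $y\le0$. For $k\in\mathbb Z$, let $My=\{2^k\}$ on $(2^k,2^{k+1})$ and $M(2^k)=[2^{k-1},2^k]$.

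Since $J_1(2^{k+1})=2^k$ and $J_1$ is nondecreasing, we have $My\subset2M(J_1y)$ for all $y$. By Theorem 3.1, $J_1J_s=J_{1+2s}$ for every $s>0$. Closure under composition would therefore force $c=1$. But (3.7) with $c=1$ fails at $y=3$ for small $t$, where $My=M(J_ty)=\{2\}$. Again, scaling gives an example for every $c>0$.

**Table 1** Exact values of compositions of resolvents

| Mapping | $c$ | $x$ | $J_1J_2x$ | $J_2J_1x$ | $J_3x$ | $J_{3+2c}x$ |
|---|---|---|---|---|---|---|
| $Mx=2x$ | $2$ | $15$ | $1$ | $1$ | $15/7$ | $1$ |
| Example 4.1, simplex | $0$ | $(5,2,-1)$ | $(2,0,0)$ | $(2,0,0)$ | $(2,0,0)$ | $(2,0,0)$ |
| Example 4.2 | $1$ | $(18,21.4)$ | $(3,1.4)$ | $(3,1.4)$ | $(4.5,3.4)$ | $(3,1.4)$ |
| Example 4.3 | $1$ | $13$ | $3$ | $4$ | $4$ | $3$ |
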